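\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Ca}{\mathcal C}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }

\begin{document}

\begin{center}
{\LARGE\bf Robust Strictly Positive Real Synthesis for Segments and Ellipsoids of Scalar Infinite-Dimensional Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract}\quad
A stable segment of polynomials is known to have a common strictly positive real (SPR) numerator of the same order. We show that finite order is not needed. For scalar systems whose frequency responses are continuous up to infinity, every stable segment, and every stable ellipsoid with finitely many real parameters, has a common SPR numerator that uses no additional dynamics. The numerator can be found in any resolvent-invariant space of such transfer functions that contains the family and the constants. For stable segments and ellipsoids of retarded or neutral quasi-polynomials, with finitely many point delays in the highest derivative, we obtain a numerator of the same order and with no longer delay. This delay bound is optimal. For single-input systems on a Hilbert space with bounded input and output operators, exponential stability over a Euclidean ball of feedback gains is shown to be equivalent to the existence of a Lyapunov operator that is affine in the gains.

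\medskip
\noindent{\bf Keywords}\quad Strict Positive Realness, Robust Synthesis, Infinite-Dimensional Systems, Time Delay, Parameter-Dependent Lyapunov Functions

\section{Introduction}

Many stability proofs for nonlinear and adaptive systems require some transfer function to be strictly positive real (SPR) \cite{Pop,Lan}. If its denominator is uncertain, one numerator has to serve the whole family. This synthesis problem was studied by Dasgupta and Bhagwat \cite{DB} and by Anderson et al.\ \cite{ADK}, who characterized solvability when a filter of unrestricted order is allowed. It is harder to decide when the filter can do without dynamics of its own.

For polynomials a good deal is known. Yu and Wang \cite{YW} (see also \cite{YWA}) gave the segment theorem: a Hurwitz segment of order $n$ has a common SPR numerator of order $n$. Xiong et al.\ \cite{Xi} recently proved it again, by counting contact frequencies. For ellipsoids of polynomials, Bianchini, Tesi and Vicino \cite{BTV} constructed a rational filter of degree less than $2n$. For stable monic interval polynomials, a numerator of order $n$ is guaranteed exactly when $n\le9$ \cite{Xu1,Xu2}.

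The segment theorem holds in every order, although its proofs depend on the order being finite. This suggests a question about delay systems and distributed parameter systems.

\medskip
{\it Given a stable segment of infinite-dimensional systems, is there a common SPR numerator on the state space of the plant itself? In particular, does a stable segment of quasi-polynomials of order $n$ and delay $h$ have a numerator of order $n$ and delay $h$?}
\medskip

The restriction on the state space is the whole difficulty. Without it, $\sqrt{ab}$ is a numerator for the segment with endpoints $a$ and $b$. Replacing the plant by a rational approximation does not settle the question either, since the resulting numerator belongs to the state space of the approximation. The restriction is also a real one: there are stable quasi-polynomials of delay $h$ that have no SPR numerator of a prescribed shorter delay.

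This paper gives a positive answer, for ellipsoids as well as segments. Theorem 1 covers all scalar systems whose frequency responses are continuous up to infinity. It contains the segment theorem as a special case. Theorem 2 treats quasi-polynomials with finitely many point delays in the highest derivative. It includes neutral systems with an uncertain difference operator, for which continuity at infinity fails. Theorem 3 concerns affine parameter-dependent Lyapunov functions, which are normally used as a sufficient test \cite{GAC}. It shows that they are also necessary for single-input Hilbert space systems with bounded input and output operators and a Euclidean ball of gains.

The proof has an algebraic part and an analytic part. The algebraic part solves the polynomial problem with a phase margin that does not depend on the order. It adapts the congruence method for Legendre's equation, as used for conics over function fields in \cite{HC}. The analytic part perturbs a hypothetical certificate of infeasibility until it becomes a certificate for a rational problem. The tools for this step, Lemmas 3--5, are versions of results of Aleksandrov \cite{Al,CMR} and Rudin \cite{Ru}, and we include their proofs.

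\section{Main Results}

Let $\Pi=\{s:\re s\ge0\}$. Let $\mathcal A$ be the space of functions that are analytic for $\re s>0$, continuous on $\Pi\cup\{\infty\}$, and real for $s>0$. The parameter $q$ always ranges over the closed Euclidean unit ball of $\R^m$. Given $a_0,\dots,a_m$, we write
$$a_q=a_0+q_1a_1+\cdots+q_ma_m,$$
and similarly for other letters. The segment with endpoints $a,b$ is the case $m=1$, $a_0=(a+b)/2$, $a_1=(b-a)/2$.

\head{Definition 1} Let $f$ be bounded and continuous on $\Pi$ and analytic in its interior. We call $f$ {\it Hurwitz} if $\inf_\Pi|f|>0$, and {\it SPR} if $\inf_\Pi\re f>0$.

\head{Definition 2} A {\it system space} is a real linear subspace $V\subset\mathcal A$, not necessarily closed, that contains the constants and is resolvent-invariant:
$$f\in V\quad\Longrightarrow\quad \mathcal Rf:=\frac{f(s)-f(1)}{s-1}\in V .$$

\head{Property 1} The following are system spaces.

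(i) The functions $p(s)/(s+1)^n$, where $p$ is a real polynomial of degree at most $n$.

(ii) The functions $d+H(sI-A)^{-1}B$ with $d\in\R$ and $H\in X^*$. Here $A$ is the generator of a fixed exponentially stable $C_0$-semigroup on a real Banach space $X$, and $B\in X$ is fixed.

(iii) The functions $d+\int_0^\infty e^{-st}k(t)\,dt$ with $d\in\R$ and $k$ in a fixed closed subspace of real $L^1(0,\infty)$ that is invariant under left shifts.

\medskip
Part (i) is clear. In (ii), $\mathcal R$ replaces $H$ by $-H(I-A)^{-1}$. In (iii), it replaces $k$ by $-\int_0^\infty e^{-t}k(\cdot+t)\,dt$. In case (i), Definition 1 agrees with the usual notions for polynomials of order $n$.

\head{Theorem 1} {\it Let $V$ be a system space and $a_0,\dots,a_m\in V$. There is a Hurwitz $c\in V$ such that every $c/a_q$ is SPR if and only if every $a_q$ is Hurwitz. In that case, for any $\delta$ with $0<\delta<\inf_{q,\,s\in\Pi}|a_q(s)/a_0(s)|$, one can choose $c$ so that}
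\begin{equation}\label{margin}
\re(\bar c\,a_q)\ge\tfrac12\delta^2\,|c|\,|a_0|\quad\text{\it on the imaginary axis, for all }q .
\end{equation}

For $n\ge1$ and $h>0$, let $\mathcal Q_{n,h}$ be the space of quasi-polynomials
$$a(s)=\sum_{k=0}^n s^k\int_{[0,h]}e^{-s\theta}\,d\mu_k(\theta).$$
The $\mu_k$ are finite real measures, and $\mu_n$ is the sum of finitely many point masses and an absolutely continuous measure. The delays need not be commensurate. Let $\Delta_a(s)$ be the Laplace transform of the point masses of $\mu_n$. Then
\begin{equation}\label{asym}
a(s)/(s+1)^n-\Delta_a(s)\to0\qquad(s\in\Pi,\ |s|\to\infty).
\end{equation}
We call $a$ {\it retarded} if $\Delta_a$ is constant, and {\it neutral} otherwise. We call $a$ Hurwitz if $a/(s+1)^n$ is Hurwitz. When $\Delta_a=1$, this just means that $a$ has no zero in $\Pi$.

\head{Theorem 2} {\it Let $a_0,\dots,a_m\in\mathcal Q_{n,h}$.

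(i) There is a Hurwitz $c\in\mathcal Q_{n,h}$ such that every $c/a_q$ is SPR if and only if every $a_q$ is Hurwitz. One can choose $c$ with finitely many point delays and no distributed delay, and retarded if all the $a_i$ are retarded.

(ii) For $0<h'<h$ there is a retarded Hurwitz $a\in\mathcal Q_{n,h}$ such that $c/a$ is not SPR for any $c\in\mathcal Q_{n,h'}$.}

\head{Theorem 3} {\it Let $A$ generate a $C_0$-semigroup on a real Hilbert space $X$. Let $B\in X$ and $C_1,\dots,C_m\in X^*$, and put $A_q=A-B\sum_iq_iC_i$. Every $A_q$ generates an exponentially stable semigroup if and only if there are bounded self-adjoint operators $P_0,\dots,P_m$ such that, for all $q$,}
\begin{equation}\label{lyap}
P_q\ge0,\qquad 2\langle P_qx,A_qx\rangle\le-\|x\|^2\quad(x\in D(A)).
\end{equation}

The Hurwitz condition is necessary in Theorems 1 and 2(i), because $c$ is Hurwitz and $c/a_q$ is bounded. Sufficiency rests on several lemmas about quadratic forms.

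Write $x\cdot y=\re(\bar xy)$ for $x,y\in\C$. Given $f=(f_1,\dots,f_r)\in\C^r$ and signs $e_i=\pm1$, put
\begin{equation}\label{form}
Q_f(x)=\sum_ie_i\,(x\cdot f_i)^2=\tfrac12\bigl(U|x|^2+\re(\bar Sx^2)\bigr),
\end{equation}
where $S=\sum e_if_i^2$ and $U=\sum e_i|f_i|^2$. The form takes both signs exactly when $|U|<|S|$. Since $|x|^2|y|^2=(x\cdot y)^2+(x\cdot jy)^2$, the forms
$$E_y(x)=(x\cdot y_0)^2-\sum_{i=1}^m(x\cdot y_i)^2,\qquad E^\delta_y(x)=E_y(x)-\delta^2|x|^2|y_0|^2$$
are of type (\ref{form}).

\head{Property 2} Let $y_0,\dots,y_m\in\C$ and $\eta>0$.

(i) If $x\cdot y_q\ge\eta$ for all $q$, then $E_y(x)\ge\eta^2$. If $|y_q|\ge\eta$ for all $q$, there is such an $x$ with $|x|=1$. Also $E_y(jy_0)\le0$.

(ii) Suppose $x\cdot y_0>0$. If $E_y(x)>0$, then $x\cdot y_q>0$ for all $q$. If $E_y^\delta(x)\ge0$, then $x\cdot y_q\ge\frac12\delta^2|x||y_0|$ for all $q$.

\medskip
Both parts follow from $\min_qx\cdot y_q=x\cdot y_0-\bigl(\sum_{i\ge1}(x\cdot y_i)^2\bigr)^{1/2}$. The unit vector in (i) is the direction of the point of the convex set $\{y_q\}$ nearest to the origin.

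\head{Lemma 1} {\it Let $Q(x)=\alpha x_1^2+2\beta x_1x_2+\gamma x_2^2$, where $\alpha,\beta,\gamma\in\R[t]$ have degree at most $2n$. Suppose $D=\beta^2-\alpha\gamma$ has degree $4n$ and is positive on $\R$. Then there are $x_1,x_2\in\R[t]$ of degree at most $n$, with no common zero, such that $Q(x)\ge0$ on $\R$.}

\head{Proof} The monic greatest common divisor of $\alpha,\beta,\gamma$ divides $D$, so it is positive on $\R$ and has even degree. Dividing by it and lowering $n$, we may assume that it is $1$.

Let $\zeta$ be a root of $D$ in the upper half-plane, of multiplicity $k$. Then $\alpha(\zeta)$ and $\gamma(\zeta)$ are not both zero. If $\alpha(\zeta)\ne0$, a local branch of $\sqrt\alpha$ gives
$$Q(x)\equiv\bigl(\sqrt\alpha\,x_1+\beta x_2/\sqrt\alpha\bigr)^2\pmod{(t-\zeta)^k},$$
and the other case is symmetric. Use the conjugate germs at $\bar\zeta$. As $D$ has no real root, Hermite interpolation gives $L_1,L_2\in\R[t]$ with $Q(x)\equiv(L_1x_1+L_2x_2)^2$ modulo $D$, coefficient by coefficient.

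Consider the real polynomial triples $(x_1,x_2,w)$ with
$$\deg x_i\le n,\qquad\deg w\le2n,\qquad w\equiv L_1x_1+L_2x_2\pmod D .$$
These are $4n$ linear equations in $4n+3$ unknowns, so the solutions form a space of dimension at least $3$. For every solution, $Q(x)-w^2$ is divisible by $D$ and has degree at most $4n$. Hence
$$Q(x)=w^2+\kappa D\quad\text{for some }\kappa\in\R .$$
Evaluate the triples at $t=0$. If this map has a kernel, a nonzero triple in it has $\kappa=0$. Otherwise the map is onto $\R^3$. Since $Q$ is indefinite at $t=0$, some triple then has $\kappa>0$. In both cases $Q(x)\ge w^2$, and $x\ne0$ because the triple is nonzero. Dividing $x_1,x_2$ by their greatest common divisor completes the proof.

\medskip
Let $\T$ be the unit circle.

\head{Lemma 2} {\it Let $p=(p_1,\dots,p_r)$ consist of complex polynomials of degree at most $n$. Suppose that $Q_p$ takes a positive value at each point of $\T$, and that $Q_p(jb)<0$ on $\T$ for some continuous function $b$. Then there is a polynomial $c$ of degree at most $n$ with $Q_p(c)\ge0$ and $c\cdot b>0$ on $\T$.}

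\head{Proof} Put $z=(t-j)/(t+j)$ and $\tilde p_i(t)=(t+j)^np_i(z)$. For real $t$, the coefficients of $Q_{\tilde p}(x_1+jx_2)$ are real polynomials of degree at most $2n$. Its discriminant is $(1+t^2)^{2n}$ times that of $Q_{p(z)}$, and the latter is positive and continuous on $\T$. So Lemma 1 applies. It gives a polynomial $x=x_1+jx_2$ of some degree $k\le n$, with no real zero and with $Q_{\tilde p}(x)\ge0$.

The function $c(z)=x(t)/(t+j)^n$ is a polynomial of degree at most $n$ in $z$. On $\T\setminus\{1\}$ it is nonzero and satisfies $Q_p(c)\ge0$. It is therefore never a real multiple of $jb$ there, and after a change of sign $c\cdot b>0$ on $\T\setminus\{1\}$.

As $t\to\pm\infty$, the quotient $c/|c|$ has limits $u$ and $(-1)^{n-k}u$. Both have nonnegative product with $b(1)$, and $u\cdot b(1)\ne0$ because $Q_{p(1)}(u)\ge0$. Thus $n-k$ is even. Replace $x$ by $(1+t^2)^{(n-k)/2}x$. Then $c(1)\ne0$, and both inequalities hold at $z=1$ as well. This proves Lemma 2.

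\medskip
We next recall some standard facts on Hardy spaces of the disc \cite{Ga,CMR}. Let $\ell$ be normalized arc length on $\T$. The disc algebra consists of the functions that are analytic in the open disc and continuous on its closure. The Cauchy transform of a finite complex measure $\tau$ on $\T$ is
$$\Ca\tau(z)=\int\frac{d\tau(\zeta)}{1-\bar\zeta z}.$$
By theorems of Smirnov and Kolmogorov, $\Ca\tau\in H^{1/2}$, and both $\|\Ca\tau\|_{1/2}$ and $\sup_{t>0}t\,\ell\{|\Ca\tau|>t\}$ are at most an absolute constant times $\|\tau\|$. By Fatou's theorem, the Poisson integral $\mathcal P\tau$ has radial limit $d\tau/d\ell$ almost everywhere. A nonzero $H^{1/2}$ function is the product of an inner and an outer function. If an $H^{1/2}$ function multiplied or divided by an outer function has bounded boundary values, the result lies in $H^\infty$.

We say that $\tau$ {\it annihilates} $f$ if $\int\bar f\,d\tau=0$. For an inner function $I$, put $K_I=H^2\ominus IH^2$. If $B$ is a finite Blaschke product with zeros $z_1,\dots,z_N$, then
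$$K_B=\{p/d:\deg p<N\},\qquad d(z)=\prod_k(1-\bar z_kz).$$
A measure $\tau$ annihilates $K_B$ exactly when $\Ca\tau$ vanishes at the $z_k$, counted with multiplicity. Since $Q_{df}(dx)=|d|^4Q_f(x)$, Lemma 2 also holds with $K_B$ in place of the polynomials of degree at most $n$.

\head{Lemma 3} {\it Let $I$ be inner and $\Ca\tau\in IH^{1/2}$. Then $\tau$ annihilates every $a\in K_I$ that belongs to the disc algebra.}

\head{Proof} Put $f=\Ca\tau$ and $g=\Ca\bar\tau-\Ca\bar\tau(0)$. Then $f+\bar g=\mathcal P\tau$, so $v=f+\bar g$ is integrable on $\T$. The function $w=|f|+|g|$ satisfies $\ell\{w>t\}\le M/t$ for some $M$. Let $\phi_t$ be the outer function with $|\phi_t|=\min(1,t^2/w^2)$ on $\T$ and $\phi_t(0)>0$. Then $\phi_tf\in IH^\infty$ and $\phi_tg\in H^\infty$. Moreover,
$$\|1-\phi_t\|_2^2\le-2\log\phi_t(0)=4\int\log^+\frac wt\,d\ell\le\frac{4M}t,\qquad\int_{w\le t}w^2\,d\ell\le2Mt .$$
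For $u$ in the disc algebra we have $\int\phi_tgu\,d\ell=0$, because $g(0)=0$. Therefore
$$\Lambda_t(u):=\int\phi_tf\,\bar u\,d\ell=\int\bigl(\phi_tv+(\bar\phi_t-\phi_t)\bar g\bigr)\bar u\,d\ell .$$
By the Cauchy--Schwarz inequality, the integral of $|\bar\phi_t-\phi_t||g|$ over $\{w\le t\}$ is at most $4\sqrt2M$. On $\{w>t\}$ the integrand is at most $2t$, so the integral there is at most $2M$. Hence the functionals $\Lambda_t$ are uniformly bounded.

As $t\to\infty$, $\phi_tf\to f$ locally uniformly in the disc. Comparing Taylor coefficients gives $\Lambda_t(u)\to\int\bar u\,d\tau$ for polynomials $u$, and hence for all $u$ in the disc algebra. Since $\Lambda_t(a)=0$ for every $t$, the lemma follows.

\head{Lemma 4} {\it Suppose that finite Blaschke products $B_l$ converge locally uniformly to an inner function $I$, and that $a\in K_I$ belongs to the disc algebra. Then the uniform distance from $a$ to $K_{B_l}$ tends to zero.}

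\head{Proof} Otherwise, along a subsequence, the Hahn--Banach theorem gives measures $\tau_l$ of norm at most $1$ that annihilate $K_{B_l}$ and satisfy $|\int\bar a\,d\tau_l|\ge\eta>0$. We may assume that $\tau_l\to\tau$ in the weak-$*$ topology, so that $\Ca\tau_l\to\Ca\tau$ locally uniformly. The functions $\Ca\tau_l/B_l$ are analytic and bounded in $H^{1/2}$. A subsequence converges locally uniformly to a member of $H^{1/2}$, so $\Ca\tau\in IH^{1/2}$. Lemma 3 gives $\int\bar a\,d\tau=0$, a contradiction.

\head{Lemma 5} {\it Let $f\in H^{1/2}$ be nonzero, with inner factor $I$, and let $\vartheta>0$. There are complex numbers $\varepsilon_l\to0$ with $|\arg\varepsilon_l|<\vartheta$, and finite Blaschke products $B_l$ dividing $f+\varepsilon_l$, such that $B_l\to I$ locally uniformly.}

\head{Proof} Outer factors are taken positive at $0$, and Blaschke products may include a unimodular constant. We first show that $f+\varepsilon$ has no singular inner factor for almost every $\varepsilon\in\C$. Put $f_\rho(\zeta)=f(\rho\zeta)$. As $\rho\uparrow1$, the quantity
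$$J_\rho(\varepsilon)=\int\log|f+\varepsilon|\,d\ell-\int\log|f_\rho+\varepsilon|\,d\ell$$
decreases to the mass of the singular measure of $f+\varepsilon$. Let $\Omega$ be any disc, and let $G(w)$ be the area integral of $\log|w+\varepsilon|$ over $\varepsilon\in\Omega$. The function $G$ is continuous and is $O(1+\log^+|w|)$. Thus $G(f_\rho)$ is bounded in $L^2(\ell)$ and tends to $G(f)$ almost everywhere. By Fubini's theorem the area integral of $J_\rho$ over $\Omega$ tends to zero, which proves the claim.

Now fix a disc $\Omega$ inside the sector $|\arg u|<\vartheta$. Let $G_1(v)$ be the area integral of $\bigl|\log|1+uv|\bigr|$ over $u\in\Omega$. Then $G_1(v)\to0$ as $v\to0$, and $G_1(v)=O(1+\log^+|v|)$. Since $\log|f|$ is integrable, dominated convergence gives $\int G_1(1/(lf))\,d\ell\to0$. We can therefore choose $\varepsilon_l\in\Omega/l$ so that $f+\varepsilon_l$ has no singular factor and $\log|f+\varepsilon_l|\to\log|f|$ in $L^1(\ell)$.

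The outer factors of $f+\varepsilon_l$ then converge locally uniformly to that of $f$. Hence their inner factors, which are Blaschke products, converge to $I$. Sufficiently long partial products give the $B_l$. This proves Lemma 5.

\medskip
The next lemma is the central step.

\head{Lemma 6} {\it Let $W$ be a complex linear subspace of the disc algebra that is invariant under $\mathcal Ba=(a-a(0))/z$. Let $f\in W^r$. Suppose that $Q_f$ takes both signs at each point of $\T$, and that $S=\sum e_if_i^2$ has no zero in the closed disc. Then there is $c\in W$ with $Q_f(c)>0$ on $\T$.}

\head{Proof} Let $b=\sqrt S$, an invertible member of the disc algebra. By (\ref{form}) there is a continuous function $\psi:\T\to(0,\pi/2)$ such that, at each point of $\T$,
$$\Gamma:=\{x:Q_f(x)>0,\ x\cdot b>0\}=\{x\ne0:|\arg(x/b)|<\psi\}.$$
Thus $x\in\Gamma$ exactly when $x\cdot v_+>0$ and $x\cdot v_->0$, where $v_\pm=be^{\pm j(\pi/2-\psi)}$. Note also that $Q_f(b)>0>Q_f(jb)$.

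{\it Step 1: a certificate of infeasibility.} Suppose that no $c\in W$ lies in $\Gamma$ at every point of $\T$. Separate the real space of pairs $(c\cdot v_+,c\cdot v_-)$ from the open cone of pairs of positive continuous functions. This gives nonnegative measures $\rho_\pm$, not both zero, such that
$$\sigma=v_+\rho_++v_-\rho_-$$
satisfies $\re\int\bar c\,d\sigma=0$ for all $c\in W$. Since $W$ is a complex space, $\sigma$ annihilates $W$.

{\it Step 2: if $\Ca\sigma$ is nonzero and has inner factor $I$, then $W\subset K_I$.} Let $a\in W$. For $|w|<1/2$ the series
$$\frac{a(\zeta)-a(w)}{\zeta-w}=\sum_{k\ge0}w^k(\mathcal B^{k+1}a)(\zeta)$$
converges uniformly on $\T$, so $\sigma$ annihilates the left side. By analytic continuation this holds for all $|w|<1$. The Poisson kernel equals $(1-\bar\zeta w)^{-1}+\bar w/(\bar\zeta-\bar w)$. Integrating $\overline{a(\zeta)}-\overline{a(w)}$ against it gives
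$$\Ca(\bar a\sigma)(w)-\overline{a(w)}\,\Ca\sigma(w)=\mathcal P(\bar a\sigma)(w)-\overline{a(w)}\,\mathcal P\sigma(w).$$
The right side has radial limit zero almost everywhere. Writing $\Ca\sigma=IO$ with $O$ outer, we get $\bar aI=\Ca(\bar a\sigma)/O$ on $\T$. This quotient has bounded boundary values, so it lies in $H^\infty$. It vanishes at $0$ because $\sigma$ annihilates $a$. Hence $a\perp IH^2$.

{\it Step 3: passage to a rational problem.} Put $\vartheta=\pi/2-\max\psi$. If $\Ca\sigma\ne0$, apply Lemma 5 to $\Ca\sigma/b$, whose inner factor is $I$ up to a unimodular constant. The measure
$$\sigma_l=\sigma+\varepsilon_lb\,\ell$$
has Cauchy transform $\Ca\sigma+\varepsilon_lb$, so it annihilates $K_{B_l}$. By Step 2 and Lemma 4, the uniform distance from each $f_i$ to $K_{B_l}$ tends to zero. If $\Ca\sigma=0$, both conclusions hold with $\varepsilon_l=0$ and $B_l=z^l$.

{\it Step 4: the contradiction.} Fix $\beta>0$ with $Q_f(b)>\beta|b|^2\sum|f_i|^2$ on $\T$. Note that $\sum|f_i|^2\ge|S|>0$. For large $l$ we can choose $k_i\in K_{B_l}$ so close to $f_i$ that the form
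$$Q'(x)=Q_k(x)-\beta|x|^2\sum_i|k_i|^2$$
satisfies $Q'(b)>0$ and $Q'(x)<Q_f(x)$ for all $x\ne0$, at every point of $\T$. In particular $Q'(jb)<0$. The form $Q'$ is of type (\ref{form}), with all its functions in $K_{B_l}$. Lemma 2 gives $c\in K_{B_l}$ with $Q'(c)\ge0$ and $c\cdot b>0$. So $c\in\Gamma$ at every point of $\T$, and $c\cdot\varepsilon_lb\ge0$ by the choice of $\vartheta$. Therefore
$$\re\int\bar c\,d\sigma_l=\int c\cdot v_+\,d\rho_++\int c\cdot v_-\,d\rho_-+\int c\cdot\varepsilon_lb\,d\ell>0 .$$
This contradicts the fact that $\sigma_l$ annihilates $K_{B_l}$, and Lemma 6 is proved.

\head{Proof of Theorem 1} Use the variable $z=(1-s)/(1+s)$ and put $W=V+jV$. In the variable $s$ we have $\mathcal Bf=-(f-f(1))-2\mathcal Rf$, so $W$ is invariant under $\mathcal B$.

By Property 2(i), the form $E^\delta_a$ takes both signs at every point of the closed disc. In particular its function $S$ has no zero there. Lemma 6 gives $c\in W$ with $E^\delta_a(c)>0$ on $\T$. Then $c\cdot a_0$ never vanishes on $\T$, and we may assume that it is positive. Property 2(ii) gives (\ref{margin}) and $c\cdot a_q>0$ on the imaginary axis, including infinity.

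The function $\overline{c(\bar s)}$ satisfies the same two inequalities, and both are preserved by averaging. So we may take $c\in V$. By the minimum principle, $\re(c/a_q)>0$ on $\Pi\cup\{\infty\}$. Thus $c/a_q$ is SPR and $c$ is Hurwitz. This completes the proof.

\medskip
For neutral systems we first solve the problem for the difference operators. An {\it exponential sum} will mean a finite real linear combination of the functions $e^{-s\theta}$, $0\le\theta\le h$.

\head{Lemma 7} {\it Let $\Delta_0,\dots,\Delta_m$ be exponential sums with $\inf_{q,\,s\in\Pi}|\Delta_q(s)|>0$. Then there is an exponential sum $\Delta_*$ with $\inf_{q,\,s\in\Pi}\re(\Delta_*/\Delta_q)>0$.}

\head{Proof} Let $\lambda=(\lambda_1,\dots,\lambda_k)$ be a basis of the additive group generated by $h$ and the delays that occur. Each delay is $\langle\nu,\lambda\rangle$ for a unique $\nu\in\mathbb Z^k$, and $h=\langle\nu_*,\lambda\rangle$. Replacing $e^{-s\langle\nu,\lambda\rangle}$ by $e^{j\langle\nu,\theta\rangle}$ turns $\Delta_i$ into a trigonometric polynomial $\Phi_i(\theta)$ on the $k$-torus, with $\Delta_i(j\omega)=\Phi_i(-\omega\lambda)$. The line $\R\lambda$ is dense in the torus, so the $|\Phi_q|$ have a common positive lower bound.

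Take a sequence of integer vectors $N$ whose directions tend to that of $\lambda$. Eventually $0\le\langle\nu,N\rangle\le\langle\nu_*,N\rangle$ for every $\nu$ that occurs. Then $p_i(e^{jt})=\Phi_i(tN)$ defines polynomials of degree at most $\langle\nu_*,N\rangle$. Apply Lemma 2 to $E_p^\delta$ with $b=p_0$ and a fixed positive $\delta<\min|\Phi_q/\Phi_0|$. By Property 2 we obtain polynomials $c_N$, with the same degree bound, such that
$$c_N\cdot p_q\ge\eta|c_N|>0\quad\text{on }\T ,$$
where $\eta>0$ does not depend on $N$ or $q$.

Normalize $\int_0^{2\pi}|c_N(e^{jt})|\,dt=1$. Push the measures $c_N\,dt$ and $|c_N|\,dt$ to the torus by $t\mapsto tN$, and take weak-$*$ limits $\tau$ and $\rho$ along a subsequence. Then $\rho$ is a probability measure and $\tau=u\rho$, where $|u|\le1$ and $u\cdot\Phi_q\ge\eta$ hold $\rho$-almost everywhere. The Fourier coefficient $\hat\tau(\nu)$ vanishes unless $0\le\langle\nu,\lambda\rangle\le h$. By uniform continuity of the $\Phi_q$,
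\begin{equation}\label{smooth}
(\phi*\tau)\cdot\Phi_q\ge\tfrac12\eta\,(\phi*\rho)
\end{equation}
for every smooth $\phi\ge0$ supported in a sufficiently small neighbourhood of $0$.

Fix $\phi\ne0$ so that (\ref{smooth}) applies to both $\phi$ and $\phi*\phi$. Then $\phi*\tau$ is not identically zero. Its restriction to the dense line is an absolutely convergent exponential series with bounded frequencies, and hence an entire function. So $\phi*\tau$ vanishes on no open set. Since $|\phi*\tau|\le\phi*\rho$, the function $\phi*\rho$ is positive on a dense set, and $\phi*\phi*\rho$ is positive everywhere.

By (\ref{smooth}), $(\phi*\phi*\tau)\cdot\Phi_q$ has a positive lower bound. The same is true for a long partial sum of the Fourier series of the smooth function $\phi*\phi*\tau$. Restrict this sum to the line and take real parts of its coefficients. We obtain an exponential sum $\Delta_*$ for which $\re(\Delta_*/\Delta_q)$ has a positive lower bound on the imaginary axis. The quotient is bounded and analytic in $\Pi$, so the bound holds in all of $\Pi$. This proves Lemma 7.

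\head{Proof of Theorem 2} (i) Write $\Delta_i=\Delta_{a_i}$. The infimum of $|a_q(s)|/|s+1|^n$ over $\Pi$ is continuous in $q$, so it has a positive lower bound. By (\ref{asym}) and almost periodicity on vertical lines, $|\Delta_q|$ has the same lower bound in $\Pi$. If all the $a_i$ are retarded, put $\Delta_*=1$. Otherwise take $\Delta_*$ from Lemma 7. In both cases $F=(s+1)^n\Delta_*$ is a Hurwitz member of $\mathcal Q_{n,h}$.

{\it Step 1: the system space.} Put
$$V=\{p/F:\ p\in\mathcal Q_{n,h},\ \Delta_p\in\R\Delta_*\}.$$
It contains the constants, and $V\subset\mathcal A$ by (\ref{asym}). The identity
$$\frac{s^ke^{-s\theta}-e^{-\theta}}{s-1}=\sum_{i=0}^{k-1}s^ie^{-s\theta}-\int_0^\theta e^{-st}e^{t-\theta}\,dt$$
shows that if $p\in\mathcal Q_{n,h}$ and $p(1)=0$, then $p/(s-1)$ lies in $\mathcal Q_{n,h}$ and has no term of order $n$. Applying this to $p-p(1)F/F(1)$ shows that $V$ is a system space. In the retarded case $a_i/F\in V$, so Theorem 1 gives a retarded numerator and we may go to Step 5.

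{\it Step 2: damping the family at high frequency.} In general the functions $g_i=a_i/F$ are bounded but need not belong to $V$. By Lemma 7 and (\ref{asym}), there are $\delta,R>0$ such that, for all $q$,
\begin{equation}\label{high}
|g_q|\ge\delta\ \text{ in }\Pi,\qquad\re g_q\ge\delta\ \text{ for }s\in\Pi,\ |s|\ge R .
\end{equation}
For small $\gamma>0$ let $\chi(s)=\int_0^{h/2}\gamma t^{\gamma-1}e^{-st}\,dt$. If $\omega>0$ and $T=\omega h/2$, then
$$\chi(j\omega)=\omega^{-\gamma}\int_0^T\gamma t^{\gamma-1}e^{-jt}\,dt .$$
For $T\le1$, the last integral has real part at least $T^\gamma\cos1$ and imaginary part of modulus at most $\gamma T^\gamma$. For $T>1$, the interval $[1,T]$ changes each part by at most $2\gamma$, by the second mean value theorem. Hence $\chi$ has no zero on the imaginary axis, and $\chi/|\chi|\to1$ uniformly there as $\gamma\to0$.

Split $a_i=a_i'+a_i''$ according to whether the delay lies in $[0,h/2]$ or in $(h/2,h]$, and put
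$$f_i(s)=\frac{\chi(s)a_i'(s)+\chi(-s)a_i''(s)}{F(s)} .$$
The measures of the numerator are absolutely continuous and are supported in $[0,h]$. So $f_i\in V$ and $f_i(\infty)=0$. On the imaginary axis, $f_i/|\chi|\to g_i$ uniformly as $\gamma\to0$.

Fix $\beta>0$ with $\beta^2|g_0|^2\le\delta^2/2$. We can then fix $\gamma$ and $\eta\in(0,\delta^2/4)$ so that, at every finite frequency,
\begin{equation}\label{sand}
E_g(x)-\tfrac34\delta^2|x|^2\le|\chi|^{-2}E_f^\beta(x)\le E_g(x)-\eta|x|^2 .
\end{equation}

{\it Step 3: a form to which Lemma 6 applies.} By (\ref{high}) there is $\kappa>0$ such that
\begin{equation}\label{narrow}
|\im x|\le\kappa\re x,\quad|\omega|\ge R\quad\Longrightarrow\quad x\cdot g_q(j\omega)\ge\tfrac12\delta|x|\ \text{ for all }q .
\end{equation}
Put $Q_\infty(x)=\kappa^2(x\cdot1)^2-(x\cdot j)^2$. Choose $\varepsilon>0$ with $\varepsilon|Q_\infty(x)|\le\frac12\eta|\chi|^2|x|^2$ for $|\omega|\le R$, and let
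$$Q=E_f^\beta+\varepsilon Q_\infty .$$
This form is of type (\ref{form}), with functions in $V+jV$. It takes a positive value at every finite frequency. For $|\omega|\le R$ this follows from Property 2(i) and (\ref{sand}), and for $|\omega|\ge R$ both terms are positive at $x=1$. At every finite frequency we also have
\begin{equation}\label{inside}
x\ne0,\quad Q(x)\ge0\quad\Longrightarrow\quad E_g(x)>0 .
\end{equation}
For $|\omega|\le R$ this follows from (\ref{sand}) and the choice of $\varepsilon$. For $|\omega|\ge R$, one of the two terms of $Q(x)$ is nonnegative, and we use (\ref{sand}) or apply (\ref{narrow}) to $\pm x$. In particular $Q(jg_0)<0$. At infinity $Q=\varepsilon Q_\infty$. So $Q$ takes both signs everywhere on the extended axis.

It remains to check that the function $S$ of $Q$ has no zero in $\Pi$. We have $S(\infty)=\varepsilon(\kappa^2+1)>0$. Let $b(\omega)$ be the continuous square root of $S(j\omega)$ with $b(-\infty)>0$. Since $Q(b)>0$, (\ref{inside}) shows that $b\cdot g_0$ never vanishes. It is positive near $-\infty$ by (\ref{high}), so it is positive everywhere, and then $b(+\infty)>0$ by (\ref{high}) again.

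By (\ref{high}), $\arg g_0$ has a continuous branch on $\Pi$ with values in $(-\pi/2,\pi/2)$ for $|s|\ge R$. The continuous argument of $b$, starting from $0$, stays within $\pi/2$ of this branch. Its final value is thus a multiple of $2\pi$ in $[-\pi,\pi]$, and so is $0$. By the argument principle, $S$ has no zero.

{\it Step 4: the numerator.} Lemma 6 gives $u\in V+jV$ with $Q(u)>0$ on the extended axis. By (\ref{inside}) and Property 2(ii), after a change of sign $u\cdot g_q>0$ at every finite frequency. Since $Q_\infty(u(\infty))>0$, (\ref{narrow}) gives a uniform positive lower bound at large frequencies. So $u\cdot g_q$ has a positive lower bound over all $\omega$ and $q$. Averaging with $\overline{u(\bar s)}$, we may take $u\in V$. The bounded analytic functions $u/g_q$ are then SPR, and $c=uF$ is a Hurwitz numerator in $\mathcal Q_{n,h}$.

{\it Step 5: point delays.} The conclusion is preserved by small perturbations of $c$ in the norm $\sup_\Pi|c(s)|/|s+1|^n$. Approximate the density of $\mu_n$ in $L^1$ by a smooth function supported in $(0,h)$. Integration by parts moves this term to order $n-1$. In the terms of order less than $n$, round all delays to a fine grid in $[0,h]$. The Laplace transforms of the rounded measures stay bounded in $\Pi$ and converge locally uniformly, while $s^k/(s+1)^n\to0$ at infinity for $k<n$. So the error tends to zero in norm. The function $\Delta_c$ has not changed, and (i) is proved.

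\medskip
(ii) Choose $L>0$ with $\arctan(2L/\pi)>\pi h'/(2h)$. For a positive integer $N$, put
$$\tau=h/N,\qquad\xi(s)=\frac{1-e^{-s\tau}}{s\tau},\qquad a(s)=(s+1)^n\bigl(1+L\xi(s)\bigr)^N .$$
Then $a\in\mathcal Q_{n,h}$ and $\Delta_a=1$. The only real values of $\xi$ on the extended imaginary axis are $0$ and $1$. So $1+L\xi$ avoids $(-\infty,0]$ there, and $a$ is Hurwitz by the argument principle. Measure arguments continuously from $\omega=0$. At $\omega_0=\pi/\tau$ we have $\xi=-2j/\pi$, and hence
$$\arg a(j\omega_0)\le n\pi/2-N\arctan(2L/\pi).$$

Suppose that $c\in\mathcal Q_{n,h'}$ and that $c/a$ is SPR. Then $c$ is Hurwitz. The function $e^{-sh'}c(-s)/c(s)$ is bounded and analytic in $\Pi$, with modulus $1$ on the axis. Its modulus is therefore at most $1$ in $\Pi$, and by the Cauchy--Riemann equations its argument is nonincreasing in $\omega$. This gives
$$\arg c(j\omega_0)\ge-h'\omega_0/2=-N\pi h'/(2h).$$
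If $N$ is large, the two bounds give $\arg c(j\omega_0)-\arg a(j\omega_0)>\pi/2$ for every such $c$, which is impossible. This completes the proof of Theorem 2.

\head{Proof of Theorem 3} Integrating (\ref{lyap}) shows that every trajectory is square integrable. Exponential stability follows by Datko's theorem \cite{Da}.

Conversely, suppose that every $A_q$, and in particular $A$, is exponentially stable. Put $a_0=1$ and $a_i=C_i(sI-A)^{-1}B$. If $a_q(s)=0$ for some $s\in\Pi$, then $(sI-A)^{-1}B$ is an eigenvector of $A_q$ with eigenvalue $s$. So every $a_q$ is Hurwitz. By Theorem 1 and Property 1(ii), after scaling there is $H\in X^*$ such that $c=1+H(sI-A)^{-1}B$ satisfies $c\cdot a_q\ge\eta>0$ on the imaginary axis.

We use the frequency theorem for semigroups \cite{LY} in the following form. Let $\mathbf A$ generate an exponentially stable $C_0$-semigroup on a complex Hilbert space, let $\mathbf B$ be a bounded input operator, and let $\mathcal F(x,u)$ be a bounded Hermitian form. Suppose that $\mathcal F((j\omega I-\mathbf A)^{-1}\mathbf Bu,u)\ge\eta'|u|^2$ for all $\omega$ and $u$, with $\eta'>0$. Then there is a bounded self-adjoint $\mathbf P$ such that
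\begin{equation}\label{kyp}
2\re\langle\mathbf Px,\mathbf Ax+\mathbf Bu\rangle\le\mathcal F(x,u)\quad\text{for all }x\in D(\mathbf A)\text{ and all }u .
\end{equation}

Take real symmetric anticommuting matrices $J_1,\dots,J_m$ of size $N=2^m$ with $J_i^2=I$ and trace zero, for example tensor products of the two real Pauli matrices and the identity. Then $(\sum t_iJ_i)^2=|t|^2I$ for $t\in\R^m$. Let $\mathbf A,\mathbf B$ be $N$ uncoupled copies of the complexified pair $A,B$. With $H$ and $C_i$ acting componentwise, put
$$\mathcal F(x,u)=\re\Bigl\langle u+Hx,\ u+\sum_iJ_iC_ix\Bigr\rangle-\varepsilon\|x\|^2,\qquad u\in\C^N .$$
At $x=(j\omega I-\mathbf A)^{-1}\mathbf Bu$, the first term is the quadratic form of the matrix $(c\cdot a_0)I+\sum_i(c\cdot a_i)J_i$. Its least eigenvalue is $\min_qc\cdot a_q\ge\eta$. Hence (\ref{kyp}) holds for small $\varepsilon>0$. On real vectors, the real part of the form of $\mathbf P$ defines a self-adjoint operator on $X^N$. Call its blocks $P_{kl}$.

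The matrix $M(q)=(I+\sum q_iJ_i)/N$ is positive semidefinite, with $\operatorname{tr}M(q)=1$ and $\operatorname{tr}(J_iM(q))=q_i$. Write $M(q)=\sum_vvv^T$ with finitely many $v\in\R^N$. For $x\in D(A)$ and $u\in\R$, apply (\ref{kyp}) to the state $(v_1x,\dots,v_Nx)$ and the input $uv$, and sum over $v$. With
$$P_q=\varepsilon^{-1}\sum_{k,l}M_{kl}(q)P_{kl},$$
which is self-adjoint and affine in $q$, we obtain
$$2\langle P_qx,Ax+Bu\rangle\le\varepsilon^{-1}(u+Hx)\Bigl(u+\sum_iq_iC_ix\Bigr)-\|x\|^2 .$$
The choice $u=-\sum q_iC_ix$ gives the second inequality in (\ref{lyap}). Integrating it along the decaying trajectories of $A_q$ gives $P_q\ge0$. This completes the proof.

\head{Remark 1} For the space in Property 1(i) and $m=1$, Theorem 1 is the segment theorem of \cite{YW,YWA,Xi}, together with the margin (\ref{margin}). For $m>1$ it gives a polynomial of order $n$ in place of the rational filter of \cite{BTV}. In the polynomial case Lemmas 1 and 2 suffice, and they produce $c$ from the roots of one discriminant and linear algebra.

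\head{Remark 2} The ball of parameters cannot be replaced by a box. This already fails for interval polynomials of order ten \cite{Xu1}.

\head{Remark 3} Lemma 6 is stated on the disc, so the proof of Theorem 1 applies directly in discrete time. There $V$ may be any real linear space of disc algebra functions with real Taylor coefficients that is invariant under $\mathcal B$.

\head{Remark 4} In infinite dimensions our proof of existence is indirect. However, the numerators form an open convex cone in $V$. A convex search over increasing finite-dimensional subspaces with dense union therefore succeeds at some finite stage. We give no bound on that stage, or on the number of point delays in Theorem 2.

\section{Conclusions}

For segments and ellipsoids of scalar systems with frequency responses continuous up to infinity, robust stability is equivalent to the existence of a common SPR numerator in the system space of the plant. For retarded and neutral quasi-polynomials with finitely many point delays in the highest derivative, the numerator needs neither higher order nor longer delay, and a shorter delay is not enough in general. For single-input Hilbert space systems with bounded input and output operators, affine Lyapunov operators decide exponential stability over a Euclidean ball of gains exactly. We have not treated multivariable plants, or frequency responses with discontinuities other than those of neutral delay systems.

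\end{document}
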